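# A SHARP GROWTH CONDITION FOR THE IMPLICIT MIDPOINT RULE FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The implicit midpoint rule for a nonexpansive self-mapping of a Hilbert space is defined for all parameters $t_n\in(0,2)$. Put $c_n=t_n/(2-t_n)$. For nondecreasing parameters, we prove that the rule converges weakly for every mapping with a fixed point if and only if $c_n^2=O(c_0+\dots+c_n)$. For arbitrary parameters with $\sum t_n=\infty$, this condition is sufficient for weak convergence and characterizes asymptotic regularity. In particular, the Krasnoselskii-Mann type condition $\sum t_n(2-t_n)=\infty$ does not guarantee weak convergence, although its analogue does for every weighted mean other than the midpoint.

2020 *Mathematics Subject Classification.* 47J25, 47H09, 47H05, 65J15.
*Key words and phrases.* Implicit midpoint rule, nonexpansive mapping, weak convergence, counterexample.

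## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $T:H\to H$ be a nonexpansive mapping whose fixed point set $Fix(T)$ is nonempty. The Krasnoselskii-Mann (KM) iterates $x_{n+1}=(1-t_n)x_n+t_nTx_n$, with $t_n\in[0,1]$, converge weakly to a fixed point whenever $\sum t_n(1-t_n)=\infty$; see [8, 10]. The implicit midpoint rule (IMR) of Alghamdi, Alghamdi, Shahzad and Xu [1] evaluates $T$ halfway between consecutive iterates:

$$x_{n+1}=(1-t_n)x_n+t_nT\left(\frac{x_n+x_{n+1}}2\right),\quad n\ge0. \tag{1.1}$$

Its weak convergence was proved in [1] for $t_n\in(0,1)$ with $\liminf t_n>0$. Xu then obtained the counterpart of the KM theorem.

**Theorem 1.1** ([11]). *If $t_n\in(0,1)$ and $\sum t_n(1-t_n)=\infty$, then every orbit of IMR (1.1) converges weakly to a point of $Fix(T)$.*

Xu also asked what happens for the weighted rule

$$x_{n+1}=(1-t_n)x_n+t_nT\big(\lambda x_n+(1-\lambda)x_{n+1}\big),\quad \lambda\in(0,1). \tag{1.2}$$

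We investigate how far Theorem 1.1 extends. The contraction principle defines $x_{n+1}$ in (1.2) when $(1-\lambda)t_n<1$, and the distance to each fixed point does not increase when also $\lambda t_n<1$. The natural range of the parameters, and the natural KM type condition, are therefore

$$0<t_n<\frac1{\max\{\lambda,1-\lambda\}},\qquad \sum_{n=0}^\infty t_n(1-\lambda t_n)=\infty. \tag{1.3}$$

The midpoint has the widest range, namely $(0,2)$. It turns out to be the only weight for which (1.3) does not imply weak convergence. To state the condition that replaces (1.3), put

$$c_n=\frac{t_n}{2-t_n},\qquad S_n=\sum_{k=0}^nc_k,$$

and consider the growth condition

$$\sup_{n\ge0}\frac{c_n^2}{S_n}<\infty. \tag{G}$$

Our main result is the following.

**Theorem 1.2.** *Let $t_n\in(0,2)$ and $\sum t_n=\infty$.*

(i) *Suppose (G) holds. Then, for every nonexpansive $T:H\to H$ with a fixed point, every orbit of IMR (1.1) satisfies $\|x_{n+1}-x_n\|\to0$ and $\|x_n-Tx_n\|\to0$, and converges weakly to a fixed point.*

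(ii) *Suppose (G) fails. Then there are a nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ and an orbit of IMR (1.1) with $\limsup\|x_{n+1}-x_n\|>0$.*

(iii) *Suppose (G) fails and $\liminf c_{n+1}/c_n\ge1$. Then the mapping and the orbit in (ii) can be chosen so that the orbit has no weak limit.*

*In particular, for nondecreasing $\{t_n\}\subset(0,2)$, condition (G) is necessary and sufficient for IMR (1.1) to converge weakly for all $H$, all nonexpansive $T$ with a fixed point, and all $x_0$.*

For example, IMR always converges weakly when $t_n=2-1/(n+1)$. It can fail to do so when

$$t_n=2-\frac1{(n+2)\log(n+2)},$$

although $\sum t_n(2-t_n)=\infty$. The other weights show no such behavior.

**Theorem 1.3.** *Let $\lambda\in(0,1)$, $\lambda\ne\frac12$, and $0<t_n<1/\max\{\lambda,1-\lambda\}$. The rule (1.2) converges weakly to a fixed point, for all $H$, all nonexpansive $T:H\to H$ with a fixed point and all $x_0$, if and only if $\sum t_n(1-\lambda t_n)=\infty$.*

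Apart from [1, 11], the closest earlier convergence results concern the relaxed proximal point algorithm

$$x_{n+1}=x_n+\alpha_n\big((I+\gamma_n\mathcal M)^{-1}x_n-x_n\big),\quad \gamma_n>0,\ \alpha_n\in(0,2), \tag{1.4}$$

where $\mathcal M$ is maximal monotone and has a zero. It converges weakly in each of the following cases (see [5, Section 5], and [9] for variants):

- $\gamma_n$ is constant and $\sum\alpha_n(2-\alpha_n)=\infty$, by the KM theorem;
- $\inf\gamma_n>0$ and $0<\inf\alpha_n\le\sup\alpha_n<2$, by Eckstein and Bertsekas [6];
- $\alpha_n=1$ and $\sum\gamma_n^2=\infty$, by Brézis and Lions [4].

IMR is an instance of (1.4), but none of these cases covers $t_n\to2$. Theorem 1.2 shows that the obvious common generalization of the first two is false.

**Corollary 1.4.** *Let $\gamma_n=(n+2)\log(n+2)$ and $\alpha_n=2-1/\gamma_n$, so that $\inf\gamma_n>0$ and $\sum\alpha_n(2-\alpha_n)=\infty$. There is a maximal monotone operator on $\ell^2$ with a zero for which some orbit of (1.4) has no weak limit.*

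We construct our examples by prescribing an orbit and then applying the Kirszbraun-Valentine extension theorem. This strategy was used by Genel and Lindenstrauss [7], and recently by Bauschke and Tung [3], who place a slowly shrinking orbit along a curve with a translation invariant kernel. Their orbits converge weakly but not strongly. To destroy weak convergence, we alternate a motion of this kind with an oscillation in one fixed direction.

## 2. PROOFS OF MAIN RESULTS

Put $A=I-T$. Nonexpansiveness of $T$ is equivalent to

$$\langle x-y,Ax-Ay\rangle\ge\tfrac12\|Ax-Ay\|^2,\quad x,y\in H. \tag{2.1}$$

We use the following standard facts [2]. For $c>0$, the resolvent $J_c=(I+cA)^{-1}$ is defined on all of $H$, the mapping $R_c=2J_c-I$ is nonexpansive, and

$$\|x-R_cx\|\le2c\|Ax\|. \tag{2.2}$$

We also need a consequence of the demiclosedness principle.

**Lemma 2.1** (see [11, Lemmas 2.5 and 2.6]). *If $\{\|x_n-x^*\|\}$ is nonincreasing for each $x^*\in Fix(T)$ and $Ax_n\to0$, then $\{x_n\}$ converges weakly to a point of $Fix(T)$.*

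### 2.1. Properties of IMR (1.1)

With any finite or infinite sequence $\{x_n\}$ we associate

$$y_n=\frac{x_n+x_{n+1}}2,\qquad v_n=\frac{x_n-x_{n+1}}{2c_n},$$

so that

$$x_n=y_n+c_nv_n,\qquad x_{n+1}=y_n-c_nv_n. \tag{2.3}$$

Equation (1.1) is equivalent to $v_n=Ay_n$, that is, to $x_{n+1}=R_{c_n}x_n$. For an orbit of IMR and $x^*\in Fix(T)$, (2.1) gives

$$\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2=4c_n\langle y_n-x^*,v_n\rangle\ge2c_n\|v_n\|^2. \tag{2.4}$$

The proof in [11] rests on the monotonicity of $\|Ax_n\|$, which is derived there using $t_n\le1$. The next lemma replaces it on the whole range $(0,2)$. Its proof averages monotonicity inequalities over the past, in the spirit of the multipliers of Zames and Falb [12].

**Lemma 2.2.** *Let $\{x_n\}$ be an orbit of IMR (1.1), let $k\le n$, and let $\kappa\ge\max\{c_k,\dots,c_n\}$. Then $\|AJ_\kappa x_n\|\le\|v_k\|$.*

*Proof.* For $k\le m<n$ put $\rho_m=(\kappa-c_m)/(\kappa+c_m)\in[0,1)$. By (2.3),

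$$x_{m+1}=\rho_mx_m+(1-\rho_m)(y_m-\kappa v_m). \tag{2.5}$$

Define finitely supported probability measures $\pi_m$ on $H$, and numbers $\theta_m$, by

$$\pi_k=\delta_{y_k},\quad \pi_{m+1}=\rho_m\pi_m+(1-\rho_m)\delta_{y_m},\qquad \theta_k=\kappa+c_k,\quad\theta_{m+1}=\rho_m\theta_m.$$

Put

$$\bar y_m=\int y\,d\pi_m,\qquad \bar v_m=\int Ay\,d\pi_m,\qquad E_m=\int\langle y-x_m,Ay\rangle\,d\pi_m.$$

By (2.5) and induction, $x_m=\bar y_m-\kappa\bar v_m+\theta_mv_k$.

Let $c>0$, $z=J_cx_m$ and $w=Az$. Then $x_m-z=cw$ and $\bar y_m-z=cw+\kappa\bar v_m-\theta_mv_k$. Hence the inequality $\int\langle y-z,Ay-w\rangle\,d\pi_m\ge0$ reads

$$(\kappa-c)\langle\bar v_m,w\rangle+c\|w\|^2\le E_m+\theta_m\langle v_k,w\rangle. \tag{2.6}$$

Take $c=c_m$, so that $w=v_m$. Since $2c_m\rho_m=(1-\rho_m)(\kappa-c_m)$, we obtain

$$
\begin{aligned}
E_{m+1}&=\rho_m\big(E_m+2c_m\langle v_m,\bar v_m\rangle\big)+(1-\rho_m)c_m\|v_m\|^2\\
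&\le E_m+(\theta_m-\theta_{m+1})\langle v_k,v_m\rangle.
\end{aligned}\tag{2.7}
$$

Next, $\|x_k-y_k\|=\|x_{k+1}-y_k\|=c_k\|v_k\|$, and (2.2) gives $\|x_{j+1}-y_k\|\le\|x_j-y_k\|+2c_j\|v_k\|$. Thus, for $m\ge k$,

$$\sum_{j=k}^mc_j\langle v_k,v_j\rangle=\tfrac12\langle v_k,x_k-x_{m+1}\rangle\le\|v_k\|^2\sum_{j=k}^mc_j.$$

We have $\theta_m-\theta_{m+1}=c_m(\theta_m+\theta_{m+1})/\kappa$, and $\theta_m+\theta_{m+1}$ is nonnegative and nonincreasing. Abel summation therefore yields

$$\sum_{m=k}^{n-1}(\theta_m-\theta_{m+1})\langle v_k,v_m\rangle\le(\theta_k-\theta_n)\|v_k\|^2.$$

As $E_k=-c_k\|v_k\|^2$, summing (2.7) gives $E_n\le(\kappa-\theta_n)\|v_k\|^2$. Now (2.6), with $m=n$, $c=\kappa$ and $w=AJ_\kappa x_n$, implies

$$\big(\|w\|-\|v_k\|\big)\big(\kappa\|w\|+(\kappa-\theta_n)\|v_k\|\big)\le0.$$

Since $\theta_n\le2\kappa$, both factors would be positive if $\|w\|>\|v_k\|$. □

### 2.2. Proof of Theorem 1.2(i)

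By (2.4), $\sum c_k\|v_k\|^2<\infty$. Moreover $S_n\to\infty$, and for $j<n$,

$$(S_n-S_j)\min_{k\le n}\|v_k\|^2\le\sum_{k>j}c_k\|v_k\|^2.$$

Hence $S_n\min_{k\le n}\|v_k\|^2\to0$.

Put $\kappa_n=\max_{k\le n}c_k$ and $z_n=J_{\kappa_n}x_n$. Condition (G) gives $\kappa_n^2=O(S_n)$, so by Lemma 2.2,

$$\|x_n-z_n\|=\kappa_n\|Az_n\|\le\kappa_n\min_{k\le n}\|v_k\|\to0.$$

Since $A$ is $2$-Lipschitz and $\kappa_n\ge c_0$, it follows that $Ax_n\to0$. By (2.2),

$$\|x_{n+1}-x_n\|\le2\|x_n-z_n\|+2c_n\|Az_n\|\to0.$$

Weak convergence follows from (2.4) and Lemma 2.1. □

### 2.3. Finite pieces of an orbit

Call a sequence $x_p,\dots,x_q$ in a real Hilbert space *admissible* if, for all $p\le n,m<q$,

(A1) $\langle y_n-y_m,v_n-v_m\rangle\ge\frac12\|v_n-v_m\|^2$;

(A2) $\langle y_n,v_n\rangle\ge\|v_n\|^2>0$;

(A3) $\langle x_q,v_n\rangle\le0$.

Condition (A2) makes $\|x_n\|$ decreasing. In its presence, (A1) holds for every pair $n,m$ such that

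$$\langle y_m,v_n\rangle+\langle y_n,v_m\rangle\le0. \tag{2.8}$$

For $0<\varepsilon<1/10$, an *$\varepsilon$-block* is an admissible sequence with $q>p$ which also satisfies

(B1) $\|x_p\|=1$, $\|x_q\|\ge1-\varepsilon$, and $\|v_n\|\le\varepsilon$ for $p\le n<q$;

(B2) $\langle x_p,x_q\rangle\ge0$, and $\langle x_p,x_n\rangle\ge-\varepsilon$ for $p\le n\le q$.

We first show that, when (G) fails, a block can build up a long step with almost no loss of norm.

**Lemma 2.3.** *Suppose (G) fails. Let $p\ge0$ and $0<\varepsilon<1/10$. There are arbitrarily large $N$ with $c_N\ge1/\varepsilon$ for which some $\varepsilon$-block $x_p,\dots,x_{N+1}$ satisfies*

$$0\le\langle x_{N+1},y_n\rangle\le-50c_N\langle x_{N+1},v_n\rangle,\quad p\le n\le N. \tag{2.9}$$

*Every such block has $\|x_{N+1}-x_N\|\ge1/40$.*

*Proof.* Choose indices $n$ along which $S_n/c_n^2\to0$, and replace each by an index $N\le n$ at which $\max_{k\le n}c_k$ is attained. Along the new indices,

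$$c_N=\max_{k\le N}c_k,\qquad S_N/c_N^2\to0.$$

Since $S_N\ge c_N$, we have $c_N\to\infty$ and $N\to\infty$. All limits in this proof are taken along these indices.

*Step 1: the sequence.* Consider the probability measure on $\mathbb R$ given by

$$d\nu=\frac{60\,ds}{\pi(1+s^2)(4+s^2)(9+s^2)}=\Big(\tfrac52P_1-2P_2+\tfrac12P_3\Big)ds,\qquad P_j(s)=\frac j{\pi(j^2+s^2)}.$$

It has a finite fourth moment. We work in $L^2(\nu;\mathbb C)$ with the real inner product $\operatorname{Re}\int f\bar g\,d\nu$. Put

$$\omega=\frac1{3c_N},\qquad\mu=K\omega^2,\qquad\zeta(s)=\mu+i\omega s,\qquad\Lambda=e^{3\mu S_N},$$

where $K$ is an absolute constant to be fixed in Step 2. For any fixed $K$ we have $\mu/\omega\to0$ and $\Lambda\to1$. We may thus assume $\mu\le\omega/50$ and $\Lambda\le2$. In particular, $c_k\omega\le1/3$ and $c_k\mu\le1/150$ for $k\le N$. Define

$$x_n=\prod_{k=n}^N\frac{1+c_k\zeta}{1-c_k\zeta}\quad(p\le n\le N),\qquad x_{N+1}=1.$$

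Then

$$y_n=\frac{x_{n+1}}{1-c_n\zeta}=\frac{x_n}{1+c_n\zeta},\qquad v_n=\zeta y_n.$$

The modulus of the $k$th factor lies between $1$ and $(1+c_k\mu)/(1-c_k\mu)\le e^{3c_k\mu}$. Hence

$$1\le|x_n|\le\Lambda\ \text{ and }\ |y_n|\le2\ \text{ on }\mathbb R,\qquad |y_n|\ge\tfrac12\ \text{ on }[0,1]. \tag{2.10}$$

*Step 2: conditions (A1) and (A2).* We claim that there is an absolute constant $K_0$, independent of $K$, such that

$$\|sf\|\le K_0\|f\|\quad\text{for } f=y_n\text{ and for }f=y_n-y_m, \tag{2.11}$$

where $sf$ denotes the function $s\mapsto sf(s)$. For $f=y_n$ this follows from (2.10).

For $n<m$, put $D=\omega\sum_{k=n}^{m-1}(c_k+c_{k+1})$. We have $y_k-y_{k+1}=c_kv_k+c_{k+1}v_{k+1}$ and $|v_k|\le2\omega(1+|s|)$. Together with (2.10), this gives

$$|y_n-y_m|\le4(1+|s|)\min\{D,1\}.$$

So $\|s(y_n-y_m)\|$ is at most an absolute multiple of $\min\{D,1\}$.

On the other hand, $y_n/y_m$ has argument

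$$\vartheta(s)=\sum_{k=n}^{m-1}\left(\arctan\frac{c_k\omega s}{1-c_k\mu}+\arctan\frac{c_{k+1}\omega s}{1+c_{k+1}\mu}\right).$$

Here $\vartheta(0)=0$ and $D/2\le\vartheta'\le2D$ on $[0,1]$. On that interval $|y_n-y_m|\ge\frac12|\sin\vartheta|$, and

$$\int_0^1\sin^2\vartheta(s)\,ds\ge\frac1{2D}\int_0^{D/2}\sin^2u\,du=\frac{D-\sin D}{8D}.$$

The density of $\nu$ is bounded below on $[0,1]$. Hence $\|y_n-y_m\|$ is at least a positive absolute multiple of $\min\{D,1\}$, which proves (2.11).

Now fix $K=1+K_0^2$. For $f$ as in (2.11),

$$\|\zeta f\|^2=\mu^2\|f\|^2+\omega^2\|sf\|^2\le\mu\|f\|^2=\langle f,\zeta f\rangle.$$

This proves (A1) and (A2), and shows that $\|v_n\|\le2\sqrt\mu\to0$ uniformly in $n$.

*Step 3: inequality (2.9).* Put $\sigma_j=j\omega-\mu\in(0,1/c_N)$ for $j=1,2,3$. If $F$ is a rational function with real coefficients which is bounded on $\{\operatorname{Re}z\le\mu\}$, the Poisson formula gives

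$$\langle1,F(\zeta)\rangle=\tfrac52F(-\sigma_1)-2F(-\sigma_2)+\tfrac12F(-\sigma_3). \tag{2.12}$$

If, in addition, $\sigma\mapsto F(-\sigma)$ is nonnegative and nonincreasing on $[0,1/c_N]$, then

$$0\le\langle1,F(\zeta)\rangle\le\tfrac52F(-\sigma_1). \tag{2.13}$$

Write $y_n=F(\zeta)$, where

$$F(-\sigma)=\Pi(\sigma):=\frac1{1+c_n\sigma}\prod_{k=n+1}^N\frac{1-c_k\sigma}{1+c_k\sigma}.$$

Each factor is nonnegative, nonincreasing and convex on $[0,1/c_N]$, so $\Pi$ has the same properties. Put $\Pi_j=\Pi(\sigma_j)$. By (2.13), $0\le\langle1,y_n\rangle\le\frac52\Pi_1$. The function $(1+c_N\sigma)\Pi(\sigma)$ is also nonincreasing, so

$$\Pi_1-\Pi_2\ge\frac{c_N\omega}{1+c_N\sigma_2}\Pi_1\ge\tfrac15\Pi_1\ge\tfrac2{25}\langle1,y_n\rangle.$$

Applying (2.12) to the bounded function $zF(z)$ and using convexity, we find

$$
\begin{aligned}
-\langle1,v_n\rangle&=\omega\Big[(\Pi_1-\Pi_2)+\tfrac32(\Pi_1-2\Pi_2+\Pi_3)\Big]-\mu\langle1,y_n\rangle\\
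&\ge\Big(\frac{2\omega}{25}-\frac\omega{50}\Big)\langle1,y_n\rangle=\frac{\langle1,y_n\rangle}{50c_N}.
\end{aligned}
$$

This is (2.9), which implies (A3).

*Step 4: conditions (B1) and (B2).* The function $x_p/x_n=\prod_{k=p}^{n-1}(1+c_k\zeta)/(1-c_k\zeta)$ has modulus at most $\Lambda$, and (2.13) gives $\langle1,x_p/x_n\rangle\ge0$. In particular $\langle x_p,x_{N+1}\rangle\ge0$. Since $x_p\bar x_n=|x_n|^2x_p/x_n$, we also have

$$\langle x_p,x_n\rangle\ge-\Lambda(\Lambda^2-1)\to0.$$

Divide the whole sequence by $\|x_p\|\in[1,\Lambda]$. For large $N$, the result is an $\varepsilon$-block satisfying (2.9).

Finally, (2.9) for $n=N$ gives $\|x_{N+1}\|^2\le\frac{51}2\langle x_{N+1},x_{N+1}-x_N\rangle$. Therefore $\|x_{N+1}-x_N\|\ge\frac2{51}(1-\varepsilon)\ge\frac1{40}$. □

We now prolong this block by an oscillation which is large at the iterates and small at their midpoints.

**Lemma 2.4.** *Suppose (G) fails and $\liminf c_{n+1}/c_n\ge1$. Let $p\ge0$ and $0<\varepsilon<1/10$. There are an $\varepsilon$-block $x_p,\dots,x_q$ containing a step of length at least $1/40$, and a unit vector $e$ orthogonal to $x_p$ and $x_q$, such that*

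$$\max_{p\le n<q}|\langle y_n,e\rangle|\le\varepsilon,\qquad\max_{p\le n\le q}|\langle x_n,e\rangle|=\frac1{40}.$$

*Proof.* Fix an integer $L\ge2/\varepsilon$, and put $a=1/(40L)$ and $\rho=0.97$. Take an $(a^2/8)$-block $x_p,\dots,x_{N+1}$ from Lemma 2.3, with $N$ so large that

$$c_m\ge\Big(1-\frac{a^2}{20}\Big)c_n\quad\text{for }N\le n\le m\le N+2L. \tag{2.14}$$

In this range $c_m\ge\frac45c_N\ge4/a^2$. Put $M=N+1$ and $q=M+2L$. For $0\le j\le2L$, let

$$a_j=a\min\{j,2L-j\},\qquad W_j=\|x_M\|^2-ja^2-100j^2a^2-a_j^2.$$

Since $L\ge20$, we have $W_j\ge\frac12$, and for $j<2L$,

$$0\le W_j-W_{j+1}\le102(2j+1)a^2\le\frac{0.255}L\le(1-\rho)W_j. \tag{2.15}$$

Thus $W_{j+1}\ge\rho W_j$.

Choose orthonormal vectors $e,g,f_1,\dots,f_{2L}$ orthogonal to $x_p,\dots,x_M$, and define

$$w_0=x_M,\qquad w_{j+1}=\rho w_j+\sqrt{W_{j+1}-\rho^2W_j}\,f_{j+1},$$

$$x_{M+j}=w_j+10ja\,g+(-1)^ja_je.$$

For $0\le j\le k\le2L$ we then have

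$$G(j,k):=\langle x_{M+j},x_{M+k}\rangle=\rho^{k-j}W_j+100jka^2+(-1)^{j+k}a_ja_k. \tag{2.16}$$

The assertions about $e$ are immediate. The projection of $x_{M+j}$ onto $\operatorname{span}\{x_p,\dots,x_M\}$ is $\rho^jx_M$. This gives (B2), and also (A3) for $n\le N$. For $n=M+j$, (A3) follows from

$$G(j+1,2L)-G(j,2L)=\rho^{2L-j-1}(W_{j+1}-\rho W_j)+200La^2\ge0.$$

Since $\|x_{M+j}\|^2=\|x_M\|^2-ja^2$, for $M\le n<q$ we have

$$\langle y_n,v_n\rangle=\frac{a^2}{4c_n}\ge\frac1{c_n^2}\ge\|v_n\|^2.$$

So (A2) holds and $\|v_n\|\le\varepsilon$. Also $\|x_q\|\ge\|x_q\|^2\ge1-(2L+1)a^2\ge1-\varepsilon$, which completes (B1).

It remains to prove (A1) for the new pairs, and we do so by checking (2.8). If $n\le N$ and $m=M+j$, then (2.9) and $c_m\ge\frac45c_N$ give

$$
\begin{aligned}
\langle y_m,v_n\rangle+\langle y_n,v_m\rangle&=\frac{\rho^j}2\Big[(1+\rho)\langle x_M,v_n\rangle+\frac{1-\rho}{c_m}\langle x_M,y_n\rangle\Big]\\
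&\le\frac{\rho^j}2\Big[\frac{0.03}{c_m}-\frac{1.97}{50c_N}\Big]\langle x_M,y_n\rangle\le0.
\end{aligned}
$$

Now let $n=M+j$ and $m=M+k$ with $0\le j<k<2L$. Put $P=-c_n\langle y_m,v_n\rangle$ and $Q=c_m\langle y_n,v_m\rangle$. All the points lie in the unit ball, so $P\le1$. By (2.16),

$$4P\ge(1+\rho)\rho^{k-j-1}(W_{j+1}-\rho W_j)+100(2k+1)a^2-(2j+1)a^2\ge0.$$

Furthermore, $|a_{j+1}a_{k+1}-a_ja_k|\le(j+k+1)a^2$, so (2.15) and (2.16) yield

$$
\begin{aligned}
2(P-Q)&=G(j+1,k+1)-G(j,k)\\
&\ge99(j+k+1)a^2-102\rho(2j+1)a^2\\
&\ge0.06(j+k+1)a^2\ge\frac{a^2}{10}.
\end{aligned}
$$

Hence $Q\le(1-a^2/20)P\le(c_m/c_n)P$ by (2.14). This is (2.8). □

### 2.4. Proof of Theorem 1.2(ii), (iii) and of Corollary 1.4

*Proof of Theorem 1.2(ii) and (iii).* Fix orthonormal vectors $x_0,e\in\ell^2$. We extend the sequence in stages $i=0,1,2,\dots$. At the start of stage $i$ we have an admissible sequence $x_0,\dots,x_p$ with $x_p\perp e$ and $r:=\|x_p\|\in(0,1]$. Initially $p=0$.

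Choose $0<\varepsilon\le2^{-i-4}$ so small that

$$\|v_n\|^2-2\varepsilon\|v_n\|-\varepsilon\ge\tfrac12(\|v_n\|+\varepsilon)^2\quad\text{for all }n<p. \tag{2.17}$$

This is possible because these finitely many $v_n$ are nonzero. For (iii), take an $\varepsilon$-block $x_p',\dots,x_q'$ and a vector $e'$ from Lemma 2.4. For (ii), take the block from Lemma 2.3, and let $e'$ be any unit vector orthogonal to it.

Put $V=\operatorname{span}\{e,x_0,\dots,x_p\}$. Choose a linear isometry $U$ from $\operatorname{span}\{e',x'_p,\dots,x'_q\}$ into $\ell^2$ which sends $x_p'$ to $x_p/r$, sends $e'$ to $e$, and maps the orthogonal complement of $\{x'_p,e'\}$ into $V^\perp$. Set $x_m=rUx_m'$ for $p\le m\le q$. The projection of $x_m$ onto $V$ is

$$\langle x_m',x_p'\rangle x_p+r\langle x_m',e'\rangle e.$$

We check that $x_0,\dots,x_q$ is admissible. Condition (A2) is inherited from the two parts. So is (A3) for $n\ge p$, while for $n<p$,

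$$\langle x_q,v_n\rangle=\langle x_q',x_p'\rangle\langle x_p,v_n\rangle\le0.$$

In (A1), only the pairs $n<p\le m$ are new. For these, (B2) and $\langle x_p,v_n\rangle\le0$ give

$$\langle y_m,v_n\rangle=\langle y_m',x_p'\rangle\langle x_p,v_n\rangle+r\langle y_m',e'\rangle\langle e,v_n\rangle\le2\varepsilon\|v_n\|.$$

Since $\|y_n\|\le1$ and $\|v_m\|\le\varepsilon$, it follows from (A2) and (2.17) that

$$\langle y_n-y_m,v_n-v_m\rangle\ge\|v_n\|^2-2\varepsilon\|v_n\|-\varepsilon\ge\tfrac12\|v_n-v_m\|^2.$$

Also $x_q\perp e$ and $\|x_q\|\ge(1-\varepsilon)r$, so the induction continues.

We obtain an infinite sequence satisfying (A1) and (A2), with $\|x_n\|\ge\prod_i(1-2^{-i-4})\ge\frac12$. Define

$$T0=0,\qquad Ty_n=y_n-v_n\quad(n\ge0).$$

By (A1) and (A2), $T$ is well defined and nonexpansive on $\{0\}\cup\{y_n:n\ge0\}$. The Kirszbraun-Valentine theorem [2] states that a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Extend $T$ to $\ell^2$ in this way. Since $v_n=y_n-Ty_n$, the sequence $\{x_n\}$ is the orbit of IMR (1.1) starting at $x_0$.

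Every stage contains a step of length at least $1/80$, which proves (ii). In case (iii), $\langle x_n,e\rangle$ vanishes at the end of every stage and has modulus at least $1/80$ somewhere within it. So $\{x_n\}$ has no weak limit. □

*Proof of Corollary 1.4.* Let $c_n=\gamma_n-\frac12$ and $t_n=2c_n/(1+c_n)$. The sequence $\{c_n\}$ increases, and $c_n^2/S_n\ge c_n/(n+1)\to\infty$. Take $T$ and $\{x_n\}$ from Theorem 1.2(iii), and let $\mathcal M$ be the operator with graph

$$\big\{\big(y-\tfrac12Ay,\ Ay\big):y\in\ell^2\big\}.$$

It is monotone by (2.1), it is maximal because $I+\frac12\mathcal M$ is onto, and $0\in\mathcal M0$. By (2.3), $(I+\gamma_n\mathcal M)^{-1}x_n=x_n-\gamma_nv_n$. Since $\alpha_n\gamma_n=2c_n$, the sequence $\{x_n\}$ satisfies (1.4). □

### 2.5. Proof of Theorem 1.3

Put $\theta=1-\lambda$ and $\beta_n=t_n(1-\lambda t_n)$. For $0\le t<1/\theta$, let $B_tx$ be the unique solution $w$ of $w=x-T(x-\theta tw)$. Then $B_0=A$, and (1.2) becomes $x_{n+1}=x_n-t_nw_n$ with $w_n=B_{t_n}x_n$.

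Let $d=x-x'$ and $u=B_tx-B_tx'$. Nonexpansiveness gives $\|d-u\|\le\|d-\theta tu\|$, that is, $2\langle d,u\rangle\ge(1+\theta t)\|u\|^2$. Hence

$$\|d-tu\|^2\le\|d\|^2-t(1-\lambda t)\|u\|^2. \tag{2.18}$$

So the distance from $x_n$ to each fixed point is nonincreasing, and $\sum\beta_n\|w_n\|^2<\infty$. From $\|B_sx-B_tx\|\le\theta\|sB_sx-tB_tx\|$ we also get

$$(1-\theta s)\|B_sx-B_tx\|\le\theta|s-t|\,\|B_tx\|. \tag{2.19}$$

Set $\tau=0$ if $\lambda<\frac12$, and $\tau=1/\lambda$ if $\lambda>\frac12$. In both cases $\theta\tau<1$. Let $r_n=\|B_\tau x_n\|$, and let $K$ denote constants depending only on $\lambda$. By (2.19), $r_n\le K\|w_n\|$ and $\|Ax_n\|\le2r_n$. We claim that

$$r_{n+1}\le r_n+K\beta_n\|w_n\|. \tag{2.20}$$

If $\lambda<\frac12$, this holds because $A$ is $2$-Lipschitz and $t_n\le\beta_n/(1-\lambda/\theta)$.

If $\lambda>\frac12$, then $R=I-\tau B_\tau$ is nonexpansive by (2.18). The point $x'=x_n-t_nB_\tau x_n$ lies on the segment from $x_n$ to $Rx_n$, so

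$$\|x'-Rx'\|\le\|x'-Rx_n\|+\|x_n-x'\|=\|x_n-Rx_n\|.$$

Thus $\|B_\tau x'\|\le r_n$. By (2.19), $\|x_{n+1}-x'\|\le K\beta_n\|w_n\|$. Since $B_\tau$ is $2\lambda$-Lipschitz, (2.20) follows.

Squaring (2.20) gives $r_{n+1}^2\le r_n^2+K\beta_n\|w_n\|^2$, so $\{r_n\}$ converges. Since $\sum\beta_nr_n^2<\infty$, the limit is zero when $\sum\beta_n=\infty$. Lemma 2.1 then gives weak convergence.

Conversely, suppose $\sum\beta_n<\infty$. Take $H=\mathbb C$, $Tx=ix$ and $x_0=1$. Then $x_{n+1}=q_nx_n$, where

$$q_n=\frac{1-t_n+i\lambda t_n}{1-i\theta t_n}\ne0,\qquad 1-|q_n|^2=\frac{2\beta_n}{1+\theta^2t_n^2}.$$

Hence $\prod|q_n|>0$, and $\{x_n\}$ stays away from the only fixed point $0$. □

## 3. CONCLUDING REMARKS

(1) Condition (G) is automatic when $\sup t_n<2$. In that case $\sum t_n=\infty$ is the exact condition for weak convergence to a fixed point for all mappings, since the rotation in Section 2.5 also works for $\lambda=\frac12$. This includes the setting of [11], where $t_n<1$ and $T$ maps a closed convex set into itself: compose $T$ with the projection onto that set.

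(2) Infinite dimension is needed in Theorem 1.2(iii). We have $\|Ax_n\|\le2(1+c_n)\|v_n\|$ and $t_n(2-t_n)=4c_n/(1+c_n)^2$, so (2.4) gives $\sum t_n(2-t_n)\|Ax_n\|^2<\infty$. If $\sum t_n(2-t_n)=\infty$ and $\dim H<\infty$, some subsequence converges to a fixed point, and by (2.4) so does the whole orbit.

(3) For $t_n\in[1,2)$, the bound $c_n=O(\sqrt n)$ implies (G), and this order is optimal. Let $\psi_n\ge1$ increase to infinity. Start with $c_0=1$, and keep $c_n$ constant except for jumps to the value $\psi_N\sqrt{N+1}$ at sufficiently sparse indices $N$. The resulting sequence is nondecreasing, satisfies $c_n\le\psi_n\sqrt{n+1}$, and violates (G). By Theorem 1.2(iii), it admits an orbit without a weak limit.

(4) The ratio hypothesis in Theorem 1.2(iii) cannot simply be removed. If $t_n\ge1$ for all $n$, then $v_n\to0$ by (2.4), so every weak cluster point of $\{y_n\}$ is a fixed point. For fixed points $x^*$ and $x^{**}$, the sequence $\langle x_n,x^*-x^{**}\rangle$ converges, and hence so does $\langle y_n,x^*-x^{**}\rangle$. Thus the midpoints converge weakly. If also $t_n=1$ for even $n$, then (2.3) shows that $\{x_n\}$ converges weakly, however fast the odd parameters approach $2$. We leave open the characterization of weak convergence for completely arbitrary parameters in $(0,2)$.
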